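# Corners of the Optimal Investment Boundary under Lévy Uncertainty: the Role of Hitting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrari and Salminen proved that the optimal boundary of a Lévy-driven irreversible investment problem is continuous if the marginal profit is nondecreasing in the shock and the process hits every point. We show that continuity needs neither hypothesis and that, without monotonicity, hitting points is an obstruction to differentiability. We consider separable profits whose dependence on the shock is smooth and bounded, with bounded derivatives. For every Lévy process that hits every point we construct an open set of such profits, accumulating at every nondecreasing one, for which the boundary has a corner with two strictly positive slopes. For processes that enter both half-lines immediately we prove a converse: if points are not hit, corners whose slopes have the same strict sign occur only for a meagre set of profits. For symmetric $\alpha$-stable processes with $\alpha\le1$ the generic boundary is $C^1$ everywhere, but on an open set of profits it is not $C^{1,\theta}$ for any $\theta>(1-\alpha)/2$.

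**Key words:** free-boundary, irreversible investment, optimal stopping, Lévy process, Gittins index, Wiener–Hopf factorization, polar set.

**MSC2020 subject classification:** 60G40, 60G51, 93E20, 35R35.

**JEL classification:** C61, D25, E22.

## 1 Introduction

A firm that cannot disinvest expands its capacity just enough to keep it above a moving target. When the economic shock is a Markov process, the target is a function $b$ of the current state, called the optimal investment boundary (see [3], [12], [18]). The slope of $b$ measures how strongly investment responds to news, so it is natural to ask whether this slope exists.

Ferrari and Salminen [13] studied a shock $e^X$, with $X$ a Lévy process, an operating profit $\pi(z,c)$ and a discount rate $r$. They assumed that $z\mapsto\pi_c(z,c)$ is nondecreasing and that $X$ hits every point with positive probability. They proved that $b$ is then the solution $\hat b$ of
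$$\mathbb E\big\{\pi_c\big(e^{x+I},\hat b(x)\big)\big\}=r,\tag{1.1}$$
where $I$ has the law of the infimum of $X$ up to an independent exponential time of rate $r$. From this they deduced that $b$ is continuous. Related formulas for monotone payoffs appear in [6], [14], [18] and [21]. For a smooth separable profit $\hat b$ is even $C^\infty$, however irregular $X$ is. One may therefore hope both to weaken the hypotheses and to strengthen the conclusion.

In this paper we examine how far this can go. Both hypotheses can be removed from the continuity theorem (Theorem 2.3). The conclusion, however, can then not be raised to differentiability for *any* process that hits every point. For an open set of smooth profits, $b$ agrees with $\hat b$ on an interval and leaves it at a positive angle (Theorem 3.1 and Corollary 3.2). This set contains real-analytic profits and comes arbitrarily close to each nondecreasing profit in our class.

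The corners are caused by the hitting hypothesis itself. Suppose that $X$ enters both half-lines immediately, as every process of unbounded variation does. Call a corner *transversal* if its two slopes have the same strict sign. If $X$ hits points, then $b$ has a corner whenever it first regains the height of a strict local maximum and crosses that height transversally (Theorem 3.3). If $X$ hits no point, the boundary of a Baire-generic smooth profit has no transversal corner. In this class of processes, therefore, *transversal corners occur for an open set of profits if and only if $X$ hits points* (Theorem 3.7). No further condition on the Lévy measure is imposed.

The mechanism is as follows. As capacity rises to a local maximum of $b$, one component of the investment region shrinks to a point and disappears. A process that hits points feels this component until the last moment, and its disappearance changes abruptly the speed of other investment thresholds.

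For separable profits $b$ is a power of a Gittins-type index. The closest work we know on non-monotone payoffs concerns diffusions. Mandelbaum and Vanderbei [16] treat certain unimodal Brownian rewards. Bank and Baumgarten [2] reduce the index to a minimization in one real variable, where a corner is to be expected when the minimizer switches. That reduction uses continuous paths. Continuity of stopping boundaries for jump-diffusions is proved in [7] under monotonicity assumptions, and Lipschitz and $C^1$ regularity for diffusions in [9] and [8]. For families of obstacle problems, [20] differentiates regular free boundaries in the parameter, and [11] treats almost every parameter. Our question concerns the exceptional parameters. To the best of our knowledge, its link with the hitting of points is new.

Section 2 sets up the problem and proves continuity. Section 3 contains the example and the characterization. Section 4 gives explicit results for stable processes.

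## 2 The Optimal Investment Problem

### 2.1 Setting and Basic Assumptions

Let $X$ be a real-valued Lévy process with $X_0=0$ and generator $L$, and let $r>0$. A firm with initial capacity $y$ chooses a nondecreasing, left-continuous, adapted process $\nu$ with $\nu_0=0$ to maximize
$$\mathbb E\Big\{\int_0^\infty e^{-rt}\pi(e^{x+X_t},y+\nu_t)\,dt-\int_0^\infty e^{-rt}d\nu_t\Big\}.$$

**Assumption 2.1.** *The marginal profit $\pi_c$ is continuous on $(0,\infty)^2$ and strictly decreasing in $c$. It tends to $\infty$ as $c\downarrow0$ and to a constant $\kappa\in[0,r)$ as $c\uparrow\infty$.*

As in [13], the associated stopping problem and its free-boundary are
$$v(x,y):=1+\inf_\tau\mathbb E\Big\{\int_0^\tau e^{-rt}\big(\pi_c(e^{x+X_t},y)-r\big)dt\Big\},\qquad b(x):=\sup\{y>0:v(x,y)=1\}.$$
The corresponding investment plan is $(\sup_{s<t}b(x+X_s)-y)^+$. All our statements concern the function $b$.

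We write $\|\cdot\|$ for the supremum norm and put
$$\sigma_\eta:=\inf\{t:X_t>\eta\},\quad\zeta_\rho:=\inf\{t:|X_t|\ge\rho\},\quad H_x:=\inf\{t>0:X_t=x\},\quad S_q(\tau):=\mathbb E\int_0^\tau e^{-qt}dt.$$
We say that $X$ *hits* $x$ if $\mathbb P(H_x<\infty)>0$. We call $X$ *two-sided regular* if it a.s. enters both $(0,\infty)$ and $(-\infty,0)$ immediately. This holds if $X$ has unbounded variation, or if $X$ is symmetric and not compound Poisson.

Let $T_q$ be an independent exponential time of rate $q$, and set
$$M_q:=\sup_{t\le T_q}X_t,\qquad I_q:=X_{T_q}-M_q.$$
We omit the subscript of $T_q,M_q,I_q$ when $q=r$. We use two groups of classical facts.

**(F1) Wiener–Hopf factorization** ([4, Ch. VI], [15, Ch. 6]). The variable $I_q$ is independent of $M_q$ and has the law of $\inf_{t\le T_q}X_t$. With $N_q:=\int_0^\infty t^{-1}e^{-qt}\,\mathbb P(X_t\in\cdot)\,dt$,
$$\mathbb E\{e^{\theta I_q}\}=\exp\int_{(-\infty,0)}(e^{\theta z}-1)N_q(dz),\qquad\theta\ge0,\tag{2.1}$$
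and symmetrically for $M_q$. Moreover, $-I$ has the law of a subordinator at an independent exponential time of rate one.

**(F2) Hitting points** (Kesten and Bretagnolle; see [4, Sect. II.5], [15, Thm. 7.12], [19, Sect. 43]). A process that is neither compound Poisson nor monotone hits either every point or no point. If $X$ hits every point, then $X_T$ has a bounded, a.e. positive density. If in addition $X$ is two-sided regular, then it has unbounded variation and $H_x\to0$ in probability as $x\to0$.

By (F1), for bounded measurable $\phi$,
$$\mathbb E\int_0^{\sigma_\eta}e^{-qt}\phi(X_t)\,dt=\frac1q\,\mathbb E\{\phi(M_q+I_q);\,M_q\le\eta\}.\tag{2.2}$$
For $\eta>0$ the probabilities $\mathbb P(M_q<\eta)$ and $\mathbb P(I_q>-\eta)$ are positive, by right-continuity of the paths. If $X$ is two-sided regular, $M_q$ and $I_q$ have no atom at zero. Their Lévy measures in (2.1) are then infinite, so they have no atoms at all [19, Thm. 27.4].

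### 2.2 Continuity of the Free-Boundary

The next estimate is standard (cf. [5, Lemma 5]).

**Lemma 2.2.** *There are constants $C_\rho$, with $C_\rho\to0$ as $\rho\to\infty$, such that for all $q>0$ and all stopping times $\tau$,*
$$\mathbb E\{e^{-q\zeta_\rho};\zeta_\rho\le\tau\}\le C_\rho S_q(\tau\wedge\zeta_\rho),\qquad S_r(\tau)\le(1+C_\rho/r)\,S_r(\tau\wedge\zeta_\rho).$$

*Proof.* Take a smooth $\phi$ with $0\le\phi\le1$, $\phi(0)=0$ and $\phi=1$ outside $(-1,1)$. Put $C_\rho:=\|L[\phi(\cdot/\rho)]\|$, which tends to zero by the Lévy–Khintchine form of $L$. Dynkin's formula for $e^{-qt}\phi(X_t/\rho)$ at $\tau\wedge\zeta_\rho$ gives the first inequality. The second follows because $S_r(\tau)-S_r(\tau\wedge\zeta_\rho)\le r^{-1}\mathbb E\{e^{-r\zeta_\rho};\zeta_\rho\le\tau\}$. ∎

If $S_r(\tau)>0$, define a probability measure $K_\tau$ by
$$\int\phi\,dK_\tau:=\frac1{S_r(\tau)}\,\mathbb E\int_0^\tau e^{-rt}\phi(X_t)\,dt.$$

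**Theorem 2.3.** *Under Assumption 2.1, the boundary $b$ is positive, finite and continuous for every Lévy process $X$.*

*Proof.* Let $\Gamma(x,y):=\inf_\tau\int\pi_c(e^{x+z},y)K_\tau(dz)$. Then $v(x,y)=1$ if and only if $\Gamma(x,y)\ge r$.

Let $\Gamma_\rho$ be the same infimum over $\tau\le\zeta_\rho$. These measures $K_\tau$ are carried by $[-\rho,\rho]$, so $\Gamma_\rho$ is continuous, by uniform continuity of $\pi_c$ on compact sets. Since $\pi_c\ge0$, Lemma 2.2 gives
$$(1+C_\rho/r)^{-1}\Gamma_\rho\le\Gamma\le\Gamma_\rho.$$
Letting $\rho\to\infty$ shows that $\Gamma$ is continuous.

By Lemma 2.2, every $K_\tau$ gives mass at least $(1+C_1/r)^{-1}$ to $[-1,1]$. Hence $\Gamma(x,\cdot)$ is strictly decreasing. By Dini's theorem it tends to $\infty$ as $y\downarrow0$, while $\Gamma(x,y)\le\Gamma_1(x,y)\to\kappa<r$ as $y\uparrow\infty$. Thus $b(x)$ is the unique root of $\Gamma(x,\cdot)=r$, and this root is continuous in $x$. ∎

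### 2.3 Smooth Separable Profits

Let $C_b^\infty$ be the Fréchet space of smooth functions on $\mathbb R$ that are bounded together with each derivative. Its open subset
$$\mathcal G:=\{g\in C_b^\infty:\inf g>0\}$$
is a Baire space. From now on we fix $\beta\in(0,1)$ and take
$$\pi(e^x,c)=g(x)\,c^\beta,\qquad g\in\mathcal G.$$
Then $b=(\beta\gamma/r)^{1/(1-\beta)}$ and $\hat b=(\beta f/r)^{1/(1-\beta)}$, where
$$\gamma(x):=\inf_\tau\int g(x+z)K_\tau(dz),\qquad f(x):=\mathbb E\{g(x+I)\}.$$
It therefore suffices to study $\gamma$. Taking $\tau=\sigma_\eta$ in (2.2) and letting $\eta\downarrow0$ gives $\gamma\le f$.

As an infimum of averages of translates of $g$, the function $\gamma$ is $\|g'\|$-Lipschitz and $\gamma(x)-\frac12\|g''\|x^2$ is concave. So it has one-sided derivatives $\gamma'_-\ge\gamma'_+$. We call $x_0$ *critical* if $\gamma'_+(x_0)\le0\le\gamma'_-(x_0)$. This is equivalent to
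$$\gamma(x)\le\gamma(x_0)+\tfrac12\|g''\|(x-x_0)^2\quad\text{for all }x.\tag{2.3}$$
Near a non-critical point $\gamma$ is strictly monotone. A *transversal corner* is a non-critical point at which $\gamma$, or equivalently $b$, is not differentiable. We denote by $Z_l$ the set of critical points $x$ with $\gamma(x)=l$.

Put
$$w(x,l):=\sup_\tau\mathbb E\int_0^\tau e^{-rt}\big(l-g(x+X_t)\big)dt,\qquad\tau(x,l):=\inf\{t\ge0:\gamma(x+X_t)\ge l\}.$$
The function $w$ is Lipschitz, and $w(x,l)>0$ exactly when $\gamma(x)<l$. Thus $\tau(x,l)$ is the entrance time of the stopping region and is optimal [17, Sect. 2]. For bounded continuous $\phi$ define
$$F^\phi(x,l):=\mathbb E\int_0^{\tau(x,l)}e^{-rt}\phi(x+X_t)\,dt.$$
Expressing the slope of a free boundary through a ratio of such functions is a classical idea (see [1] and, in probabilistic form, [9]).

**Lemma 2.4.** *Fix $x_0$, and let $(x,l)\to(x_0,\gamma(x_0))$ subject to $\gamma(x)<l$.*

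*(a) If $\gamma$ is differentiable at $x_0$, then $\int g'(x+z)K_\tau(dz)\to\gamma'(x_0)$ for any choice of stopping times $\tau$ optimal for $w(x,l)$.*

*(b) If $F^{g'}(x,l)/F^1(x,l)$ converges, then $\gamma$ is differentiable at $x_0$.*

*Proof.* If $\tau$ is optimal and $w(x,l)>0$, then $\int g(x+z)K_\tau(dz)<l$. Taylor's formula gives
$$\gamma(x+h)\le l+h\int g'(x+z)K_\tau(dz)+\tfrac12\|g''\|h^2,\qquad h\in\mathbb R.\tag{2.4}$$
Every limit point $p$ in (a) therefore satisfies $\gamma(x_0+h)\le\gamma(x_0)+ph+\frac12\|g''\|h^2$ for all $h$, so $p=\gamma'(x_0)$.

For (b), let $p$ be the limit. Take $\tau=\tau(x,l)$ in (2.4) and let $l\downarrow\gamma(x)$. Applying the result to the pairs $(x_0,h)$ and $(x_0+h,-h)$ yields $\gamma(x_0+h)-\gamma(x_0)=ph+o(h)$. ∎

## 3 The Corners of the Optimal Investment Boundary

We first give a lower bound for the rate at which the true boundary departs from the solution of (1.1).

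**Theorem 3.1.** *Suppose that $X_T$ has an a.e. positive density. There is an open set $\mathcal O\subset\mathcal G$, whose closure contains every nondecreasing element of $\mathcal G$, with the following property. For each $g\in\mathcal O$ there are $a\in\mathbb R$ and $c_0>0$ such that $f'(a)>0$, $\gamma=f$ on $[a,a+1]$, and*
$$f(a-\varepsilon)-\gamma(a-\varepsilon)\ \ge\ c_0\,\varepsilon\,\frac{\delta}{\mathbb P(|X_T|\le\delta)}\tag{3.1}$$
*for all small $\varepsilon>0$, with $\delta=\varepsilon$. If the law of $M$ has a locally bounded density on $(0,\infty)$, one may also take $\delta=c_0\sqrt\varepsilon$.*

*Proof.* *Step 1. The laws of $M$ and $I$.* The measure $N_r$ is equivalent to the law of $X_T$, and hence to Lebesgue measure. Let $n$ be the density of $|z|\mathbf 1_{\{z<0\}}N_r(dz)$. Differentiating (2.1) gives
$$|x|\,\mathbb P(I\in dx)=\mathbb E\{n(x-I)\}\,dx.\tag{3.2}$$
So the law of $I$ has a density $k$ on $(-\infty,0)$. It is a.e. positive there, because $\mathbb P(I>x)>0$ for $x<0$. By (3.2) again, $|x|k(x)\ge(k*(n\wedge1))(x)$. The right side is the convolution of an integrable and a bounded function, so it is continuous, and it is strictly positive for $x<0$. Thus $k$ is bounded below by a positive constant on each compact subset of $(-\infty,0)$. The analogue of (3.2) for $M$ shows that $M$ has no atoms in $(0,\infty)$.

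*Step 2. A verification argument.* Let $d$ and $\Lambda$ be the drift and Lévy measure of the subordinator in (F1). Put $\mathcal E\phi(x):=\mathbb E\{\phi(x+I)\}$ and
$$A\phi(x):=\phi(x)+d\,\phi'_-(x)+\int_0^\infty\big(\phi(x)-\phi(x-z)\big)\Lambda(dz).$$
By the resolvent equation, $A$ and $\mathcal E$ are mutually inverse continuous operators on $C_b^\infty$. One-sided mollification and dominated convergence extend $\mathcal EA\phi=\phi$ to bounded, Lipschitz, piecewise smooth $\phi$.

For $u\in\mathbb R$ define
$$\lambda_u:=A\big[f(\cdot\vee u)-f(u)\big],\qquad W_u(x):=\frac1r\Big(f(u)-\mathbb E\big\{f((x+M)\wedge u)\big\}\Big).$$
Since $\mathcal Eg=f$, we have $\mathcal E[f(u)-g+\lambda_u]=f(u)-f(\cdot\wedge u)$. By (F1), $W_u$ is therefore the $r$-resolvent of $X$ applied to $f(u)-g+\lambda_u$. Hence, for every stopping time $\tau$,
$$0=W_u(u)=\mathbb E\int_0^\tau e^{-rt}\big(f(u)-g+\lambda_u\big)(u+X_t)\,dt+\mathbb E\{e^{-r\tau}W_u(u+X_\tau)\}.$$
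Together with $\gamma\le f$, this proves
$$\lambda_u\ge0\ \text{ and }\ W_u\ge0\quad\Longrightarrow\quad\gamma(u)=f(u).\tag{3.3}$$

*Step 3. The set $\mathcal O$.* Let $\mathcal O$ consist of those $g\in\mathcal G$ which, after a translation, satisfy:

1. $f'>0$ on $[-1,3]$;
2. $\sup_{x\le-1}f(x)<f(1)$ and $\limsup_{x\to-\infty}f(x)<f(0)$;
3. $W_0$ takes a negative value;
4. $\inf\{\lambda_u(x):0\le u\le2,\ x\ge3\}>0$.

These conditions survive perturbations of $f$ that are small in the $C^1$ norm, so $\mathcal O$ is open. Condition 4 holds whenever condition 1 holds and $f$ is nondecreasing on $[-1,\infty)$, for then the infimum is at least $f(3)-f(2)$.

Choose $f_0\in C_b^\infty$ with $f_0(x)=x$ on $[-1,3]$ and nondecreasing on $[3,\infty)$. On $(-\infty,-1]$ let it take values in $[-2,\frac12]$, equal $\frac12$ on $[-R-2,-2]$, and equal $-1$ near $-\infty$. For this function and large $R$,
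$$rW_0(-R-2)\le-\tfrac12\mathbb P(M\le R)+2\,\mathbb P(M>R)<0.$$
So $f_0$ satisfies conditions 1–4.

Now let $g_1\in\mathcal G$ be nondecreasing. Then $f_1:=\mathcal Eg_1$ is nondecreasing, and all its derivatives vanish at $-\infty$. Cutting off $f_1'$ far to the left, we approximate $f_1$ in $C_b^\infty$ by a nondecreasing $f_2$ that is constant on a left half-line. After a translation this half-line is $(-\infty,3]$. For every $s>0$ the function $f_2+sf_0$ satisfies conditions 1–4. Applying $A$ shows that $g_1$ lies in the closure of $\mathcal O$.

*Step 4. The point $a$.* Let $g$ satisfy conditions 1–4, and let $u\in[0,2]$. Conditions 1 and 4 give $\lambda_u\ge0$. Moreover, $W_u(x)$ is Lipschitz in $(u,x)$, and for a.e. $u$,
$$r\,\partial_uW_u(x)=f'(u)\,\mathbb P(x+M<u)\ge0.\tag{3.4}$$
Conditions 1 and 2 give $W_1\ge0$. By condition 3,
$$a:=\min\{u\in[0,1]:W_u\ge0\}$$
is positive. By (3.3) and (3.4), $\gamma=f$ on $[a,2]$.

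Conditions 1 and 2 also give $W_0\ge0$ on $[-1,\infty)$ and near $-\infty$. So for $0\le u<a$ the negative values of $W_u$ are taken in one fixed compact subset of $(-\infty,-1]$. Letting $u\uparrow a$, we find $x^*\le-1$ with $W_a(x^*)=0$.

By Step 1, $W_a$ is $C^1$ on $(-\infty,a)$, with
$$rW_a'(y)=-\mathbb E\{f'(y+M);\,M<a-y\}.$$
Since $x^*$ is a minimum point, $W_a(y)=o(|y-x^*|)$. If the density of $M$ is locally bounded, $W_a'$ is locally Lipschitz and $W_a(y)=O(|y-x^*|^2)$. By (3.4), there is $c_1>0$ such that $W_{a-\varepsilon}\le W_a-2c_1\varepsilon$ near $x^*$.

Put $x:=a-\varepsilon$, and let $J$ be the closed interval of length $\delta$ centred at $x^*-a$. For either choice of $\delta$ in the theorem, with $c_0$ and $\varepsilon$ small, we have $J\subset(-\infty,0)$ and
$$W_x(x+z)\le-c_1\varepsilon,\qquad z\in J.\tag{3.5}$$

*Step 5. A better stopping rule.* Let $H_J$ be the entrance time of $J$, let $0<\eta\le\delta/2$, and take $\tau:=\sigma_\eta\wedge H_J$. For $z\le0$ put
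$$U(z):=\mathbb E\int_0^{\sigma_{\eta-z}}e^{-rt}\big(f(x)-g(x+z+X_t)\big)dt=\frac1r\,\mathbb E\{f(x)-f(x+z+M);\,z+M\le\eta\},$$
where we used (2.2). With $C:=\|f'\|/r$,
$$|U(z)-W_x(x+z)|\le C\eta,\qquad|U(0)|\le C\eta\,\mathbb P(M\le\eta).$$
Set $h_\eta:=\mathbb E\{e^{-rH_J};H_J<\sigma_\eta\}$. The definition of $\gamma$, the strong Markov property and (3.5) give
$$\begin{aligned}\big(f(x)-\gamma(x)\big)S_r(\tau)&\ge U(0)-\mathbb E\{e^{-rH_J}U(X_{H_J});H_J<\sigma_\eta\}\\&\ge(c_1\varepsilon-C\eta)h_\eta-C\eta\,\mathbb P(M\le\eta).\end{aligned}\tag{3.6}$$

To bound $h_\eta$, let $J^-$ be the left half of $J$. Then
$$h_\eta\,\mathbb P(|X_T|\le\delta)\ge\mathbb P(X_T\in J,\,M\le\eta)\ge\mathbb P(I\in J^-)\,\mathbb P(M\le\eta)\ge c_2\,\delta\,\mathbb P(M\le\eta).$$
The first inequality is the strong Markov property at $H_J$ together with the lack of memory of $T$. The second is (F1), and the third is Step 1.

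Finally, $S_r(\tau)\le\mathbb P(M\le\eta)/r$ and $f\ge\gamma$. Dividing (3.6) by $\mathbb P(M\le\eta)$ and letting $\eta\downarrow0$ yields (3.1). ∎

**Corollary 3.2.** *If $X$ hits every point, then for every $g\in\mathcal O$ the boundary has a point $a$ with $b'_-(a)>b'_+(a)>0$.*

*Proof.* By (F2), Theorem 3.1 applies and $\mathbb P(|X_T|\le\delta)\le C\delta$. Hence $\gamma'_+(a)=f'(a)>0$ and $\gamma'_-(a)\ge f'(a)+c_0/C$. ∎

Gaussian mollification converges in $C_b^\infty$, so $\mathcal O$ contains real-analytic functions. For two-sided regular processes, the next result shows that the corner does not depend on our particular construction.

**Theorem 3.3.** *Let $X$ be two-sided regular and hit every point, and let $g\in\mathcal G$. Let $x^*$ be a strict local maximum of $b$. Let $x_0$ be a non-critical point such that $b(x_0)=b(x^*)$ and $b<b(x^*)$ strictly between $x^*$ and $x_0$. Then $b$ is not differentiable at $x_0$.*

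*Proof.* Replacing $X$ by $-X$ and $g$ by $g(-\,\cdot)$ if necessary, assume $x^*<x_0$. Put $l:=\gamma(x_0)$. Choose $\rho>0$ such that $\gamma$ is strictly increasing on $[x_0-3\rho,x_0+\rho]$ and $\gamma<l$ on $(x^*-\rho,x_0)\setminus\{x^*\}$.

*Step 1. Two optimal rules.* Let $x:=x_0-\eta$ with $0<\eta<\rho$. Both
$$\tau_1:=\tau(x,l)\qquad\text{and}\qquad\tau_2:=\lim_{l'\downarrow l}\tau(x,l')=\inf\{t:\gamma(x+X_t)>l\}$$
are optimal for $w(x,l)$, the second by dominated convergence. The function $w(\cdot,l)$ is differentiable at a.e. $x$. At such a point optimality gives
$$-\partial_xw(x,l)=S_r(\tau_i)\int g'(x+z)K_{\tau_i}(dz),\qquad i=1,2.$$
If $\gamma'(x_0)$ existed, it would be nonzero, and Lemma 2.4(a) would force $S_r(\tau_2)/S_r(\tau_1)\to1$ along these $x\uparrow x_0$. We show that the ratio stays away from one.

Since $\tau_1\wedge\zeta_\rho\le\sigma_\eta$, Lemma 2.2 gives, for every $q\ge r$,
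$$S_r(\tau_1)\le C\,\mathbb P(M\le\eta)\le C\,\mathbb P(M_q\le\eta).\tag{3.7}$$
Put $\chi(y):=\mathbb E\{e^{-r\tau(y,l)};\,y+X_{\tau(y,l)}=x^*\}$. Since $\gamma\le l$ on $(x^*-\rho,x^*+\rho)$, the strong Markov property gives
$$S_r(\tau_2)-S_r(\tau_1)\ge S_r(\zeta_\rho)\,\chi(x).\tag{3.8}$$

*Step 2. A lower bound for $\chi$.* By (F2), for each $s>0$ we have $\mathbb E\{e^{-rH_z};H_z<\zeta_s\}\ge\frac12$ for all small $|z|$. From any point of a compact subset of $(x^*-\rho,x_0)$, a bounded number of such steps leads to $x^*$ without leaving that interval. So $\chi$ has a positive lower bound on each such subset.

Fix $q\ge\max(2r,4C_\rho)$, and then $\delta\in(0,\rho)$ with $\mathbb P(I_q\le-\delta)\ge\frac12$. By Lemma 2.2,
$$\mathbb P(\zeta_\rho\le T_q<\sigma_\eta)\le C_\rho S_q(\sigma_\eta)\le\tfrac14\,\mathbb P(M_q\le\eta).$$
Hence the event $\{M_q\le\eta,\ I_q\le-\delta,\ T_q<\zeta_\rho\}$ has probability at least $\frac14\mathbb P(M_q\le\eta)$. On it, a.s., $T_q<\tau_1$ and $x+X_{T_q}\in[x_0-2\rho,x_0-\delta]$.

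For each $t$ we have $\chi(x)\ge\mathbb E\{e^{-rt}\chi(x+X_t);t<\tau_1\}$. Integrating against $(q-r)e^{-(q-r)t}dt$ yields
$$\chi(x)\ge\tfrac12\,\mathbb E\{\chi(x+X_{T_q});T_q<\tau_1\}\ge c_1\,\mathbb P(M_q\le\eta),$$
with $c_1>0$ independent of $\eta$. Together with (3.7) and (3.8), this completes the proof. ∎

We now turn to processes that hit no point.

**Lemma 3.4.** *Let $X$ be two-sided regular and hit no point, and let $Z_l$ be at most countable. Then, for bounded continuous $\phi$, the function $F^\phi$ is continuous at $(x,l)$ for every $x\notin Z_l$.*

*Proof.* With $\delta:=|l'-l|+\|g'\||x'-x|$ we have
$$\tau(x,l-\delta)\le\tau(x',l')\le\tau(x,l+\delta).$$
By dominated convergence it suffices to show that both bounds tend a.s. to $\tau(x,l)$ as $\delta\downarrow0$. For the lower bound this follows from the quasi-left-continuity of $X$ and the continuity of $\gamma$.

The upper bound decreases to the entrance time of $x+X$ into $\{\gamma>l\}$. Almost surely $x+X$ never visits $Z_l$. So on $\{\tau(x,l)<\infty\}$ its position at $\tau(x,l)$ either lies in $\{\gamma>l\}$ or is a non-critical point of $\{\gamma=l\}$. Such a point is an endpoint of an open interval contained in $\{\gamma>l\}$. By the strong Markov property and two-sided regularity, the process enters this interval at once. ∎

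To pass from this interior continuity to the boundary, one would normally use a boundary Harnack principle. For arbitrary Lévy measures we use the Wiener–Hopf factorization at a large rate $q$ instead.

**Theorem 3.5.** *Let $X$ be two-sided regular and hit no point, and let $g\in\mathcal G$. If $x_0$ is non-critical and $Z_{\gamma(x_0)}$ is at most countable, then $b$ is differentiable at $x_0$.*

*Proof.* Put $l_0:=\gamma(x_0)$. By reflection we may assume that $\gamma$ is strictly increasing on $[x_0-2\rho,x_0+2\rho]$. Let $(x,l)\to(x_0,l_0)$ with $\gamma(x)<l$, and define $\eta\in(0,\rho)$ by $\gamma(x+\eta)=l$. Then $\eta\to0$, and by regularity
$$\tau(x,l)\wedge\zeta_\rho=\sigma_\eta\wedge\zeta_\rho\quad\text{a.s.}\tag{3.9}$$

*Step 1. Reduction to a half-line.* Fix $q>r$ and $\phi\in\{1,g'\}$, and write $s_q:=S_q(\sigma_\eta)$. The resolvent equation for the killed process reads
$$F^\phi(x,l)=\mathbb E\int_0^{\tau(x,l)}e^{-qt}\big[\phi+(q-r)F^\phi(\cdot,l)\big](x+X_t)\,dt.$$
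The bracket is bounded by $q\|\phi\|/r$. By (3.9) and Lemma 2.2, replacing $\tau(x,l)$ by $\sigma_\eta$ changes the right side by at most
$$r^{-1}\|\phi\|\,\mathbb E\{e^{-q\zeta_\rho};\zeta_\rho\le\sigma_\eta\}\le r^{-1}\|\phi\|C_\rho s_q.$$
Using (2.2), we obtain
$$\Big|\frac{F^\phi(x,l)}{s_q}-(q-r)\,\mathbb E\{F^\phi(x+M_q+I_q,l)\mid M_q\le\eta\}\Big|\le B,\tag{3.10}$$
where $B:=(1+C_\rho/r)\max(1,\|g'\|)$ does not depend on $q$.

Since $I_q$ has no atoms, $x_0+I_q\notin Z_{l_0}$ a.s. By Lemma 3.4, the map $(y,l)\mapsto\mathbb E\{F^\phi(y+I_q,l)\}$ is continuous at $(x_0,l_0)$. As $M_q$ and $I_q$ are independent, the second term in (3.10) converges to
$$n_q^\phi:=(q-r)\,\mathbb E\{F^\phi(x_0+I_q,l_0)\}.$$
Note that $|n_q^{g'}|\le\|g'\|n_q^1$.

*Step 2. The error is negligible.* By (F1), for $\delta>0$,
$$s_q\,\mathbb P(I_q>-\delta)=\mathbb E\int_0^{\sigma_\eta}e^{-qt}\,\mathbf 1\Big\{X_t-\sup_{u\le t}X_u>-\delta\Big\}dt\le s_r\,\mathbb P(I_r>-\delta).$$
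By (3.9) and Lemma 2.2, $F^1(x,l)\ge s_r/(1+C_\rho/r)$. Inserting these bounds in (3.10) gives
$$n_q^1+B\ge\frac1{1+C_\rho/r}\cdot\frac{\mathbb P(I_q>-\delta)}{\mathbb P(I_r>-\delta)}.$$
Let $q\to\infty$ and then $\delta\downarrow0$. Since $\mathbb P(I_r=0)=0$, we conclude that $n_q^1\to\infty$.

By (3.10), for each large $q$ all limit points of $F^{g'}(x,l)/F^1(x,l)$ lie in the set
$$\Big\{\frac{n_q^{g'}+u}{n_q^1+u'}:|u|,|u'|\le B\Big\}.$$
Its diameter tends to zero as $q\to\infty$. So the ratio converges, and Lemma 2.4(b) applies. ∎

The countability hypothesis holds for generic profits.

**Proposition 3.6.** *For every Lévy process there is a residual set $\mathcal R\subset\mathcal G$ such that, for $g\in\mathcal R$, each $Z_l$ has at most two points.*

*Proof.* Fix disjoint compact intervals $J_1,J_2,J_3$ with rational endpoints. Let $\mathcal B$ be the set of $g\in\mathcal G$ for which some $Z_l$ meets all three. By (2.3) and compactness, $\mathcal B$ is closed in $\mathcal G$. It suffices to show that its interior is empty.

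For $i=1,2$ choose $\phi_i\in C_c^\infty$ with values in $[0,1]$, equal to one on $J_i$ and to zero on the other two intervals. Take their supports disjoint. For $g\in\mathcal G$ and $t=(t_1,t_2)$ in a small disc around zero, put
$$g_t:=g+(r-L)(t_1\phi_1+t_2\phi_2)\in\mathcal G.$$
Let $\gamma_t$ be the corresponding index, and set $t_3:=0$.

If $\phi\in C_c^\infty$ attains its maximum at $x$, Dynkin's formula gives
$$\int(r-L)\phi(x+z)K_\tau(dz)=\frac{\phi(x)-\mathbb E\{e^{-r\tau}\phi(x+X_\tau)\}}{S_r(\tau)}\ge r\phi(x).$$
The reverse inequality holds at a minimum. Given $t$ and $t'$, let $i$ maximize and $k$ minimize $t_j-t_j'$ over $j\in\{1,2,3\}$. It follows that
$$\gamma_t\ge\gamma_{t'}+r(t_i-t_i')\ \text{ on }J_i,\qquad\gamma_t\le\gamma_{t'}+r(t_k-t_k')\ \text{ on }J_k.\tag{3.11}$$

Divide each $J_j$ into $n$ equal closed pieces, select one piece $A_j$ from each, and put $m_j(t):=\max_{A_j}\gamma_t$. Suppose that $\gamma_t$ has critical points of equal height in $A_1,A_2,A_3$. By (2.3), the three numbers $m_j(t)$ differ by at most $Cn^{-2}$. If the same is true of $t'$, then (3.11) yields
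$$r\max_j|t_j-t_j'|\le r\big[(t_i-t_i')-(t_k-t_k')\big]\le2Cn^{-2}.$$
Hence $\{t:g_t\in\mathcal B\}$ is covered by $n^3$ squares of area $O(n^{-4})$. It is therefore a null set, and $g$ is not an interior point of $\mathcal B$. ∎

We can now state the characterization.

**Theorem 3.7.** *For a two-sided regular Lévy process, in particular for any Lévy process of unbounded variation, the following are equivalent.*

1. *$X$ hits every point.*
2. *The boundary has a transversal corner for all $g$ in some nonempty open subset of $\mathcal G$.*
3. *The boundary has a transversal corner for a non-meagre set of $g\in\mathcal G$.*

*Proof.* Corollary 3.2 gives 1 ⇒ 2, and Baire's theorem gives 2 ⇒ 3. If 1 fails, then $X$ hits no point, by (F2). By Theorem 3.5 and Proposition 3.6, no $g\in\mathcal R$ then produces a transversal corner, so 3 fails. ∎

**Remark 3.8.** For a general process that hits no point, we make no claim about differentiability at critical points. For symmetric stable processes these points are treated in the next section.

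## 4 Explicit Results

In this section $X$ is symmetric $\alpha$-stable, with characteristic exponent $|\xi|^\alpha$ and $0<\alpha\le2$. It is two-sided regular, and it hits points if and only if $\alpha>1$.

### 4.1 Differentiability at Every Point

**Proposition 4.1.** *If $\alpha\le1$, then $b\in C^1(\mathbb R)$ for every $g$ in the residual set $\mathcal R$.*

*Proof.* Let $j(z)=\mathrm{const}\cdot|z|^{-1-\alpha}$ be the Lévy density. For a bounded open set $D$, let $G_D$ be the undiscounted Green operator of $D$. For a measure $\mu$ outside $D$ put
$$P_D[\mu]:=G_D\Big(\int j(\cdot-y)\,\mu(dy)\Big).$$
We use Lemma 8 of [5], which after scaling states the following. For each $\varepsilon>0$ there is $\vartheta>0$ such that, for all $\rho>0$, all open $D\subset(-\rho,\rho)$, and all nonzero nonnegative measures $\mu_1,\mu_2$ on $\{|y|\ge\rho\}$ with $P_D[\mu_i]$ finite,
$$\sup_{D\cap(-\vartheta\rho,\vartheta\rho)}\frac{P_D[\mu_1]}{P_D[\mu_2]}\le(1+\varepsilon)\inf_{D\cap(-\vartheta\rho,\vartheta\rho)}\frac{P_D[\mu_1]}{P_D[\mu_2]}.\tag{4.1}$$

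A differentiable semiconcave function is $C^1$, so it suffices to prove differentiability at an arbitrary point. We take this point to be $0$ and put $l_0:=\gamma(0)$. At a local minimum, semiconcavity already gives differentiability. So assume that $\gamma<l_0$ at points arbitrarily close to $0$.

Let $\phi$ be either $1$ or $g'+\|g'\|+1$. For $\rho<\frac12$ and any $l$, put
$$F:=F^\phi(\cdot,l),\qquad D:=\{\gamma<l\}\cap(-\rho,\rho),\qquad m:=\int_{|y|\ge\rho}F(y)|y|^{-1-\alpha}dy.$$
The constants below do not depend on $l$ or $\rho$. Since $F$ vanishes on $(-\rho,\rho)\setminus D$, the Markov property and the Ikeda–Watanabe formula [5, (22)] give, on $D$,
$$F+rG_DF=Q,\qquad Q:=G_D\phi+P_D\big[F(y)\mathbf 1_{\{|y|\ge\rho\}}dy\big].$$
As $\phi\ge1$ and $|y-z|\le2|y|$ for $|z|<\rho\le|y|$, we have $Q\ge c_1(1+m)\,G_D1$.

To bound $G_DF$ we use the averaging device of [5, Lemma 6]. For $x\in D$ and $s\in(2\rho,3\rho)$, stop the process on leaving $(-s,s)$. Riesz's formula for the exit law gives
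$$F(x)\le C\rho^\alpha+C\int_{|y|>s}\Big(\frac{s^2-x^2}{y^2-s^2}\Big)^{\alpha/2}\frac{F(y)}{|x-y|}\,dy.$$
Averaging over $s$ yields $\sup_DF\le C\rho^\alpha(1+m)$. Therefore $rG_DF\le C\rho^\alpha Q$.

Also, $\phi(z)=(1+O(\rho))\,\phi(0)\,j(z-1)/j(1)$ for $|z|<\rho$. Altogether, on $D$,
$$F=(1+O(\rho^\alpha))\,P_D[\mu],\qquad\mu:=\frac{\phi(0)}{j(1)}\,\delta_1+F(y)\mathbf 1_{\{|y|\ge\rho\}}dy,$$
where $\delta_1$ is the unit mass at $1$.

Apply this to both choices of $\phi$ and use (4.1). For each $\varepsilon>0$ we obtain $\rho'>0$ such that, for every $l$, the oscillation of $F^{g'}(\cdot,l)/F^1(\cdot,l)$ on $\{\gamma<l\}\cap(-\rho',\rho')$ is at most $\varepsilon$. Pick $y\in(-\rho',\rho')$ with $\gamma(y)<l_0$. By Lemma 3.4, the ratio at $(y,l)$ converges as $l\to l_0$. So the limit points of the ratio as $(x,l)\to(0,l_0)$ all lie within $\varepsilon$ of one number. Since $\varepsilon$ is arbitrary, Lemma 2.4(b) finishes the proof. ∎

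### 4.2 Lower Bounds

**Proposition 4.2.** *Let $g\in\mathcal O$, and let $a$ be as in Theorem 3.1. Then $b=\hat b$ on $[a,a+1]$, and there is $c_0>0$ such that for small $\varepsilon>0$,*
$$\hat b(a-\varepsilon)-b(a-\varepsilon)\ \ge\ c_0\times\begin{cases}\varepsilon,&1<\alpha\le2,\\ \varepsilon/\log(1/\varepsilon),&\alpha=1,\\ \varepsilon^{(3-\alpha)/2},&0<\alpha<1.\end{cases}$$
*In particular, $b$ is not differentiable at $a$ if $\alpha>1$. If $\alpha\le1$, it is not of class $C^{1,\theta}$ near $a$ for any $\theta>(1-\alpha)/2$.*

*Proof.* The variable $X_T$ has a positive density. By scaling,
$$N_r(dz)\le\int_0^\infty t^{-1}\mathbb P(X_t\in dz)\,dt=\frac{\alpha}{2|z|}\,dz.$$
The analogue of (3.2) for $M$ shows that its density at $x>0$ is at most $\alpha/(2x)$. So (3.1) holds with $\delta$ of order $\sqrt\varepsilon$.

Near zero, the density of $X_T$ is bounded if $\alpha>1$, is $O(\log(1/|z|))$ if $\alpha=1$, and is $O(|z|^{\alpha-1})$ if $\alpha<1$. This gives the three bounds.

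If $b$ were $C^{1,\theta}$ near $a$, so would be $\hat b-b$. Since this difference vanishes to the right of $a$, it would be $O(\varepsilon^{1+\theta})$ at $a-\varepsilon$. For $\theta>(1-\alpha)/2$ this contradicts the bounds. ∎

**Remark 4.3.** For the Cauchy process and $g\in\mathcal O\cap\mathcal R$, the derivative $b'$ is thus continuous but not Hölder continuous. A similar logarithm is known for equilibrium measures at the "birth of a cut" [10]. For $\alpha<1$ we do not prove that the exponent $(1-\alpha)/2$ is attained.
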